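# The Exact Limits of Ego Community Detection from Mutual Friend Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual friend counts are among the cheapest statistics of a social network. Kim and Rinaldo showed that they can identify the ego's community in a dense stochastic block model with fixed parameters. We determine how much can be recovered from them. For a class of models that allows sparse networks and any number of communities, the best probability of perfect recovery, over all functions of the counts, is $e^{-R}+o(1)$, where $R$ is an explicit overlap of binomial mixtures. We also find the limiting law of the largest deviation of the counts, both in this class and in the dense model. Sharp recovery thresholds follow. When the ego's community has the highest mean count, a linear-time algorithm that is given no parameters attains them.

## 1 Introduction

A social network may be far too large to cluster as a whole, while the number of friends shared by two users remains easy to look up. Kim and Rinaldo [13] proposed using these numbers to decide which neighbors of a given node, the ego, belong to its community. Their main theorem bounds the largest deviation $d_n^*$ of the normalized counts at the scale $\sqrt{\log n/n}$ in a stochastic block model (SBM) with fixed parameters. Under a further condition on the spacing of the mean counts, they deduce perfect recovery.

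Other guarantees for counting methods are also not sharp. Classification from degrees is shown to be consistent under a sufficient separation of the means in [6, 4]. For many communities, common-neighbor and triangle counts are analyzed up to constants in [7], for very sparse between-community ties in [9], and up to logarithmic factors in [5]. The sharp thresholds of [1, 2] assume that every edge is observed. A related setting, in which nodes report their numbers of ties to prescribed groups, is studied in [8, 11].

The obstacle to an exact answer is that the counts are dependent, so a procedure might learn about one node from the counts of the others. For independent observations, compound decision theory gives conditions under which little can be gained in this way [10]. For degrees, approximate independence is known in Erdős–Rényi graphs [16], and extreme degrees are studied in [3, 12, 14, 18]. These results do not describe the posterior law of the labels given all the counts.

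Our main contribution is a formula for the optimal probability of perfect recovery from the counts, together with the optimal expected number of errors and the law of $d_n^*$. To our knowledge, it gives the first sharp limits that apply to every procedure based on mutual friend counts.

## 2 The `First-Gap` Algorithm

The largest-gap version of `Mutual-Friends` [13] can fail because the largest gap may separate two communities other than the ego's. Algorithm 1 instead reads the counts from the top and stops at the first wide gap. Comparing gaps with a cutoff is an idea of Brault and Channarond [4]. Their cutoff exceeds the width of a cluster, whereas ours only needs to exceed the spacings inside it.

**Algorithm 1: First-Gap**

```
Data: Mutual friend counts D_1, ..., D_N of the ego's neighbors
Result: An estimate of the neighbors in the ego's community
begin
    sort the counts so that D_(1) >= ... >= D_(N);
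    for j = 1, ..., N-1 do
        if sqrt(D_(j)) - sqrt(D_(j+1)) > (log N)^(1/3) then
            return the neighbors with the j largest counts;
        end
    end
    return all neighbors;
end
```

The counts are integers below $N$, so the algorithm runs in time $O(N)$.

### 2.1 Terminology

The network has $n$ nodes with independent labels $Z_i\sim\alpha$ on $[Q]$. Given the labels, the ties $A_{ij}$ are independent Bernoulli$(\pi_{Z_iZ_j})$ variables. All parameters may depend on $n$. Throughout, $Q\ge2$ and $0<\pi_{st}\le 1-c$ for a fixed $c>0$.

We condition on the ego's label $r$ and on its neighbors, the *alters*, which we number $1,\dots,N$. Limits are taken as $N\to\infty$, and we write $m=N-1$ and $L=\log N$. The alters form an SBM with matrix $\pi$ and label distribution
$$\beta_t=\frac{\alpha_t\pi_{rt}}{\sum_u\alpha_u\pi_{ru}}.$$
The mutual friend count $D_i$ is the degree of $i$ in this graph. Given $Z_i=s$, it is $\mathrm{Bin}(m,p_s)$ with $p_s=\sum_t\beta_t\pi_{st}$, the quantity called $\breve\pi_{rs}$ in [13]. Define
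$$d_n^*=\max_i\left|\frac{D_i}{m}-p_{Z_i}\right|,\qquad \Lambda(t)=N\sum_s\beta_s\,\mathbb P\left(\left|\frac{\mathrm{Bin}(m,p_s)}{m}-p_s\right|>t\right).$$

Let $\xi_i=1\{Z_i=r\}$. We call $i$ an *insider* if $\xi_i=1$ and an *outsider* otherwise. The expected number of insiders is $K=N\beta_r$. A *procedure* is any function $\hat\xi(D)$ of the whole vector $D=(D_1,\dots,D_N)$, and it may use $r$, $\alpha$ and $\pi$. Put
$$P^*=\max_{\hat\xi}\mathbb P(\hat\xi=\xi),\qquad R^*=\min_{\hat\xi}\mathbb E\,\#\{i:\hat\xi_i\ne\xi_i\}.$$

Finally, let
$$f_1(k)=\beta_r\,\mathbb P(\mathrm{Bin}(m,p_r)=k),\qquad f_0(k)=\sum_{s\ne r}\beta_s\,\mathbb P(\mathrm{Bin}(m,p_s)=k).$$
The *own-count rule* declares $i$ an insider when $f_1(D_i)>f_0(D_i)$. Its expected number of errors is
$$R=N\sum_{k=0}^m\min\{f_0(k),f_1(k)\}.$$
In particular, $P^*\ge1-R$ in every model.

## 3 Statistical Analysis of the Counts

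Let $b=\min_{s,t}\pi_{st}$ and $\kappa=b^{-1}\max_s\sum_t\beta_t(\pi_{st}-b)^2$. The main theorem assumes
$$Nb\ge1\qquad\text{and}\qquad\kappa\log^2N\to0.\tag{C}$$

**Theorem 1.** *Under (C), the following hold.*

*(a) $\sup_{t}\left|\mathbb P(d_n^*\le t)-e^{-\Lambda(t)}\right|\to0$.*

*(b) $P^*=e^{-R}+o(1)$, and the own-count rule attains this value.*

*(c) $(1-o(1))R-2N^{-2}\le R^*\le R$.*

Thus $\mathbb P(d_n^*>t)\to0$ exactly when $\Lambda(t)\to0$, and perfect recovery with high probability is possible exactly when $R\to0$. Part (b) also describes the entire transition between success and failure. The key step shows that, once an alter's own count is known, the other counts say almost nothing about its label. This remains true when its count lies in the tails where the errors occur.

### 3.1 Conditions on $\pi$ and $\alpha$

Condition (C) places no separate restriction on $Q$ or on the community sizes. If the entries of $\pi$ have the same order, it holds whenever $1/N\le b=o(\log^{-2}N)$. It also allows unbounded ratios between entries, and dense networks with many communities, as Corollary 2 shows.

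A dense network with a few well-separated communities violates (C). There the random community sizes shift all the counts of a community together. The next theorem covers this case.

**Theorem 2.** *Let $Q$ be fixed, with $\min_s\alpha_s\ge c$, $\max_{s,t}\pi_{st}\le b/c$ and $Nb\ge L^4$. Put*
$$\sigma_s^2=\sum_t\beta_t\pi_{st}(1-\pi_{st}),\qquad \rho=\min_{s\ne r}\frac{|p_r-p_s|}{(\sigma_r+\sigma_s)\sqrt{2L/N}}.$$

*(a) If $\liminf\rho>1$, then $P^*\to1$. If $\limsup\rho<1$, then $P^*\to0$.*

*(b) Suppose that $\alpha$ and $\pi$ are fixed, and let $\sigma=\max_s\sigma_s$. Then*
$$\sqrt N\,d_n^*-\sigma\sqrt{2L}\ \Longrightarrow\ \max_{s:\,\sigma_s=\sigma}|G_s|,$$
*where $G$ is a centered Gaussian vector with $\mathrm{Cov}(G_s,G_{s'})=\sum_t\beta_t\pi_{st}\pi_{s't}-p_sp_{s'}$.*

In the assortative model of [13], every $G_s$ has positive variance. Hence $\mathbb P(d_n^*>t)\to0$ if and only if $\sqrt N\,t-\sigma\sqrt{2L}\to\infty$. This is the sharp form of their Theorem 1, whose hypothesis $t=O(\sqrt{\log n/n})$ has to be read as requiring a sufficiently large constant.

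**Remark 1.** The condition on $\kappa$ cannot be dropped from Theorem 1. Take two communities and a fixed assortative $\pi$, and let $\alpha$ vary so that $p_r$ and $p_s$ have a common limit $p$. By Lemma 4(ii) below, $R\to\infty$ when
$$|p_r-p_s|\le(2-\varepsilon)\sqrt{p(1-p)}\sqrt{2L/N}.$$
The limits of $\sigma_r^2$ and $\sigma_s^2$ are strictly below $p(1-p)$, so Theorem 2 gives $P^*\to1$ on part of this range.

### 3.2 Clustering the Counts Without the Parameters

The own-count rule needs $\alpha$ and $\pi$. Algorithm 1 needs neither, and its guarantee does not require (C).

**Theorem 3.** *Suppose that $K\to\infty$ and $p_r>p_s$ for all $s\ne r$. Then `First-Gap` returns exactly the insiders, with probability tending to one, in each of two cases:*

*(i) $R\le N^{-\varepsilon}$ for some fixed $\varepsilon>0$;*

*(ii) the assumptions of Theorem 2 hold and $\liminf\rho>1$.*

With fixed parameters, $R$ is exponentially small. Theorem 3 therefore removes the spacing condition in Corollary 1 of [13].

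### 3.3 Thresholds for Perfect Recovery

The following thresholds are stated in terms of the whole network. In the first, alters have only logarithmically many mutual friends.

**Corollary 1.** *Let $\pi=P\sqrt{\log n/n}$, where $P$ and $\alpha$ are fixed and have positive entries. Put*
$$a_s=\sum_t\alpha_tP_{rt}P_{st},\qquad I_a(x)=x\log\frac xa-x+a,\qquad H=\min_{s\ne r}\,\min_{x\ge0}\,\max\{I_{a_r}(x),I_{a_s}(x)\}.$$
*If $H<1/2$, then $P^*\to0$. If $H>1/2$, then $P^*\to1$, and `First-Gap` succeeds with high probability provided $a_r=\max_sa_s$.*

The second allows the number of communities to grow.

**Corollary 2.** *Let $\alpha$ be uniform on $Q=Q(n)$ communities. Let the tie probability be $w$ within communities and $b<w$ between them.*

*(a) If $Nb\ge1$ and $K/L^5\to\infty$, then $P^*=e^{-R}+o(1)$.*

*(b) Suppose that $nb^2/\log n\to\infty$ and $nw/Q\ge\log^6n$, and put*
$$\lambda=\frac{n(w-b)^4}{2Q^2b^2(1-b)\left(\sqrt{\log(nw/Q)}+\sqrt{\log(nb)}\right)^2}.$$
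*If $\liminf\lambda>1$, then `First-Gap` succeeds with high probability. If $\limsup\lambda<1$, then $P^*\to0$.*

For example, when $w$ and $b$ are fixed, the largest number of communities for which the counts permit perfect recovery is asymptotically
$$\frac{(w-b)^2}{(1+\sqrt2)\,b\sqrt{1-b}}\sqrt{\frac n{\log n}}.$$

### 3.4 Comparisons to Earlier Guarantees

On $N$ nodes, the guarantees of [6, 4] require the normalized mean degrees to be separated by more than $2\sqrt2\sqrt{L/N}$. Theorems 2 and 3 replace $2\sqrt2$ by the optimal constant $\sqrt2(\sigma_r+\sigma_s)$. This is at most half as large, and it is of order $\sqrt b$ in sparse networks. For fixed $Q$ with comparable tie probabilities and community sizes, Theorems 1 and 2 together cover every density with $Nb\ge1$.

The lower bounds concern procedures that see the counts. They do not apply to methods that read individual edges, such as those of [2, 5].

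## 4 Whole Networks and Mixed Memberships

The proofs of Theorems 1 and 2 do not use the particular form of $\beta$. Taking $N=n$ and $\beta=\alpha$ gives the corresponding limits for identifying a community from the degrees of a whole network, which is the setting of [6].

The proof of Theorem 1 also never uses that the label set is finite, or that the insiders share one label. It holds for any label space and any measurable set of insider labels, with sums over labels replaced by integrals and extrema by suprema and infima.

This includes the mixed membership model raised in the conclusion of [13]. There the labels are probability vectors and $\pi(z,z')=\delta_n z^\top Pz'$. If $P$ is fixed with positive entries, (C) holds when $n\delta_n^2\to\infty$ and $\delta_n\log^2n\to0$. Theorem 1(c) then gives the optimal number of errors, even when the counts form no separated clusters.

## 5 Conclusions

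Under (C), the single number $R$ determines what mutual friend counts reveal about the ego's community, and nothing is gained asymptotically by using the counts jointly. `First-Gap` reaches the resulting thresholds without knowledge of the model. Two questions about the critical window remain. We do not know whether a parameter-free rule can attain $e^{-R}$ there, and we have not determined the limit of $P^*$ at $\rho=1$ when (C) fails.

## Proof of Theorem 1

Let $\eta=L(\kappa+N^{-1/2})^{1/2}$, which tends to zero. In this section $N$ is large and $C$ denotes constants depending only on $c$. For nodes $j,u$ we write $\pi_{ju}$ for $\pi_{Z_jZ_u}$.

Call a pair $(s,k)$ *typical* if $|k-mp_s|\le10L\sqrt{mp_s}$. Since $mp_s\ge1/2$, Bernstein's inequality gives
$$\mathbb P\big((Z_i,D_i)\text{ is not typical}\big)\le2N^{-3}.\tag{1}$$
Jensen's inequality gives $0\le p_s-b\le\sqrt{\kappa b}$, and hence $p_s/b\le2\sqrt N$. Every typical pair therefore satisfies
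$$k\le(1-c/2)m,\qquad k\le CLmp_s,\qquad|k-mb|\le C\eta m\sqrt b.\tag{2}$$

Let $B\subset[m]$ be the set of alters adjacent to alter $N$, and let $D^\circ$ be the degree vector of the graph on $[m]$. The labels and counts of the first $m$ alters are
$$O=\big((Z_j)_{j\le m},\ D^\circ+1_B\big).$$
Let $\mathcal M_{s,k}$ be the law of $O$ given $Z_N=s$ and $D_N=k$. Let $\mathcal M_k$ be its law when the labels are i.i.d. from $\beta$ and $B$ is an independent uniform $k$-subset.

The first lemma is the main step. It uses the degree-preserving switching familiar from graph enumeration [15] to cancel the score along a path between these two laws.

**Lemma 1.** *If $(s,k)$ is typical, then $\mathrm{TV}(\mathcal M_{s,k},\mathcal M_k)\le C\eta$.*

*Proof of Lemma 1.* Write $p=p_s$ and $h(t)=\pi_{st}-p$. For $0\le\theta\le1$, let $g=p+\theta h$, which takes values in $[b,1-c]$. Define $\mathbb P_\theta$ as follows. Choose $B$ uniformly among $k$-subsets. Draw independent labels, with law $\beta g/p$ on $B$ and law $\beta(1-g)/(1-p)$ off $B$. Then draw the graph on $[m]$ given the labels. The law of $O$ is $\mathcal M_k$ at $\theta=0$ and $\mathcal M_{s,k}$ at $\theta=1$.

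Put
$$\varphi=\frac hg,\qquad x=\frac{g(1-p)}{p(1-g)},$$
and let a subscript $j$ denote evaluation at $Z_j$. For $0\le f\le1$,
$$\frac{d}{d\theta}\mathbb E_\theta f(O)=\mathbb E_\theta[f(O)S],\qquad S=\sum_{j\in B}\varphi_j-\frac p{1-p}\sum_{l\notin B}\varphi_lx_l.$$

*Step 1: a switching identity.* For distinct $j,l,u\in[m]$, let
$$Y_{jlu}=1\{j\in B,\ l\notin B\}\;x_l\,\frac{A_{lu}}{\pi_{lu}}\,\frac{1-A_{ju}}{1-\pi_{ju}}.$$
Condition on the labels, on $B_0=B\setminus\{j,l\}$, and on all ties other than $ju$ and $lu$. Let $D'$ be the degree vector of those other ties. If $|B_0|\ne k-1$, then $Y_{jlu}=Y_{lju}=0$. Otherwise $j\in B$ with conditional probability $x_j/(x_j+x_l)$, independently of the two ties. The conditional mean of $Y_{jlu}f(O)$ is then
$$\frac{x_jx_l}{x_j+x_l}\,f\big(Z,\ D'+1_{B_0}+1_{\{j,l,u\}}\big),$$
which is symmetric in $j$ and $l$. Consequently
$$W=\frac1{(m-k)(m-2)}\sum_{j,l,u}(\varphi_j-\varphi_l)Y_{jlu}$$
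satisfies $\mathbb E_\theta[f(O)W]=0$, and
$$\left|\frac d{d\theta}\mathbb E_\theta f(O)\right|\le\big(\mathbb E_\theta(S-W)^2\big)^{1/2}.\tag{3}$$

*Step 2: moments of the labels.* Fix $B$ and $\theta<1$, and take $j\in B$ and $l\notin B$. Let $\delta=\mathbb E_\beta h^2/p^2\le\kappa b/p^2$ and $\Gamma=\delta/(1-\theta)$. Direct computation gives
$$\mathbb E\varphi_j=\mathbb E\varphi_lx_l=0,\qquad\mathbb Ex_l=1,\qquad\mathbb Ex_l^2\le\frac{1+\theta^2\delta}c,\qquad\mathbb E\varphi_l^2x_l^2\le\frac\delta c.$$
Since $g\ge(1-\theta)p$, we also have
$$\mathbb E\varphi_j^2=\frac1p\mathbb E_\beta\frac{h^2}g\le\Gamma,\qquad\theta^2\,\mathbb E\varphi_j^2=\frac1p\mathbb E_\beta\frac{(g-p)^2}g=\mathbb E_\beta\frac pg-1\le\frac1{1-\theta}.$$
Thus $\mathbb E\varphi_j^2\,\mathbb Ex_l^2\le C\Gamma$. It follows that $\gamma_{jl}=(\varphi_j-\varphi_l)x_l$ satisfies $\mathbb E\gamma_{jl}^2\le C\Gamma$.

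*Step 3: the size of $S-W$.* Write $A_{lu}/\pi_{lu}=1+a_{lu}$ and $(1-A_{ju})/(1-\pi_{ju})=1+a'_{ju}$. Given the labels, $a_{lu}$ and $a'_{ju}$ are centered, with variances at most $1/b$ and $1/c$. Expand $W=W_0+W_1+W_2+W_3$ according to the terms $1$, $a_{lu}$, $a'_{ju}$ and $a_{lu}a'_{ju}$.

Let $\bar x$ be the average of $x_l$ over $l\notin B$. Then
$$S-W_0=(1-\bar x)\sum_{j\in B}\varphi_j+\frac{k-mp}{(m-k)(1-p)}\sum_{l\notin B}\varphi_lx_l.$$
The labels are independent and $m-k\ge cm/2$, so
$$\mathbb E(S-W_0)^2\le C\Gamma\,\frac{k+(k-mp)^2}m.$$

Apart from the normalizing factor, $W_1$ has at most $m^2$ terms $a_{lu}$, each multiplied by a sum of at most $k$ of the $\gamma_{jl}$. Similarly, $W_2$ has at most $km$ terms $a'_{ju}$, each multiplied by a sum of at most $m$ of them. Distinct ties are independent given the labels, and each tie occurs at most twice. By Cauchy–Schwarz,
$$\mathbb EW_1^2\le\frac{C\Gamma k^2}{m^2b},\qquad\mathbb EW_2^2\le\frac{C\Gamma k}m.$$
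In $W_3$, the pair of ties $\{ju,lu\}$ determines $(j,l,u)$, because $j\in B$ and $l\notin B$. Its terms are therefore orthogonal, and $\mathbb EW_3^2\le C\Gamma k/(m^2b)$.

Combining these bounds with typicality, (2) and $p\ge b$,
$$\mathbb E_\theta(S-W)^2\le C\Gamma\,\frac{L^2p^2}b\le\frac{C\kappa L^2}{1-\theta}.$$
Integrating (3) over $\theta$ proves the lemma. □

Next we vary $k$. The sum of all the other counts reveals the parity of $k$, so a few counts have to be hidden.

**Lemma 2.** *Let $(s,k)$ and $(s',k')$ be typical, and let $J\subset[m]$ with $|J|\ge\eta N$. If $0\le f(O)\le1$ does not depend on the counts of the nodes in $J$, then its means under $\mathcal M_k$ and $\mathcal M_{k'}$ differ by at most $C\sqrt\eta$.*

*Proof of Lemma 2.* Let $q\le(1-c/2)m$, and take the labels i.i.d. from $\beta$. Independently of the graph, draw a uniform $q$-set $B$, a uniform $j\notin B$ and a uniform $u\in J\setminus\{j\}$. Then $B'=B\cup\{j\}$ is a uniform $(q+1)$-set, and $j$ is uniform in $B'$.

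Write $f_B=f(Z,D^\circ+1_B)$. Since $f$ ignores the count of $u$, adding the tie $ju$ has the same effect as adding $j$ to $B$. Hence
$$\mathbb E\left[f_B\frac{A_{ju}}{\pi_{ju}}\right]=\mathbb E\left[f_{B'}\frac{1-A_{ju}}{1-\pi_{ju}}\right].$$
Average the left ratio over $(j,u)$ with $B$ fixed, and the right ratio with $B'$ fixed. Given the labels and the respective set, both averages have mean one. Their variances are at most $C/(m|J|b)$ and $C/((q+1)|J|)$. Therefore
$$|\mathbb Ef_B-\mathbb Ef_{B'}|\le\frac C{\sqrt\eta}\left(\frac1{m\sqrt b}+\frac1{\sqrt{(q+1)m}}\right).$$
Summing over $q$ between $k$ and $k'$ gives the bound
$$\frac C{\sqrt\eta}\left(\frac{|k-k'|}{m\sqrt b}+\frac{|\sqrt k-\sqrt{k'}|}{\sqrt m}\right).$$
Both fractions in parentheses are at most $C\eta$, by (2) and the inequality $|\sqrt k-\sqrt{mb}|\le|k-mb|/\sqrt{mb}$. □

The two lemmas give a mixing bound, which becomes a product formula by a telescoping argument as in [12].

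**Lemma 3.** *Let $y_i=y(Z_i,D_i)$ for a function $y$ with values in $[0,1]$. Put $\bar y=\mathbb Ey_1$ and $\ell=\min\{N,\lceil\eta^{-1/4}/\bar y\rceil\}$, with $\ell=N$ if $\bar y=0$. Then, uniformly in $y$, both $\mathbb E\prod_{i\le\ell}(1-y_i)$ and $\mathbb E\prod_{i\le N}(1-y_i)$ equal $e^{-N\bar y}+O(\eta^{1/4})$.*

*Proof of Lemma 3.* Let $i\le q\le(1-\eta)N$ and $F=\prod_{i<j\le q}(1-y_j)$. By exchangeability, Lemmas 1 and 2 apply with $i$ in the role of alter $N$ and the last $N-q$ alters as $J$. They show that $\mathbb E[F\mid Z_i=s,D_i=k]$ varies by at most $C\sqrt\eta$ over typical pairs. With (1), this gives
$$|\mathbb E[y_iF]-\bar y\,\mathbb EF|\le C\sqrt\eta\,\bar y+2N^{-3}.$$
Removing one factor at a time yields
$$\Big|\mathbb E\prod_{i\le q}(1-y_i)-(1-\bar y)^q\Big|\le C\sqrt\eta\,q\bar y+2N^{-2}.$$
This extends to all $q\le N$, since deleting at most $\eta N+1$ factors changes each term on the left by at most $(\eta N+1)\bar y$.

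At $q=\ell$ the error is $O(\eta^{1/4})$. If $\ell=N$, we finish with $|(1-\bar y)^N-e^{-N\bar y}|\le1/N$. If $\ell<N$, then $\ell\bar y\ge\eta^{-1/4}$, and all three quantities in the statement are $O(\eta^{1/4})$. □

*Proof of Theorem 1.* Part (a) is Lemma 3 with $y(s,k)=1\{|k/m-p_s|>t\}$. Taking $y$ to be the error indicator of the own-count rule shows that this rule succeeds with probability $e^{-R}+O(\eta^{1/4})$. It remains to show that no procedure does better.

Define
$$\epsilon(k)=\frac{\min\{f_0(k),f_1(k)\}}{f_0(k)+f_1(k)},\qquad\epsilon_i=\min_{v\in\{0,1\}}\mathbb P(\xi_i=v\mid D,\xi_1,\dots,\xi_{i-1}),$$
so that $\mathbb E\,\epsilon(D_i)=R/N$. Fix $i$ and $k$. Let $\nu$ be the law of $((D_j)_{j\ne i},(\xi_j)_{j<i})$ given $D_i=k$, and let $\nu_v$ be its law given also $\xi_i=v$. By Bayes' formula, $\epsilon_i\,\nu\ge\epsilon(k)\min\{\nu_0,\nu_1\}$ pointwise. Since $\nu\ge\min\{\nu_0,\nu_1\}$,
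$$\mathbb E[(\epsilon(k)-\epsilon_i)_+\mid D_i=k]\le\epsilon(k)\,\mathrm{TV}(\nu_0,\nu_1).$$

Let $\tau_v(k)$ be the probability that $(Z_i,k)$ is not typical, given $\xi_i=v$ and $D_i=k$. Each $\nu_v$ is a mixture of images of the laws $\mathcal M_{s,k}$. Lemma 1 therefore gives $\mathrm{TV}(\nu_0,\nu_1)\le C\eta+\tau_0(k)+\tau_1(k)$. By (1), $\sum_{k,v}f_v(k)\tau_v(k)\le2N^{-3}$. Averaging over $k$,
$$\mathbb E(\epsilon(D_i)-\epsilon_i)_+\le C\eta R/N+2N^{-3}.\tag{4}$$
Every procedure errs at $i$ with probability at least $\mathbb E\epsilon_i$. Summing (4) over $i$ proves (c).

For (b), take $y_i=\epsilon(D_i)$ and the corresponding $\ell$ in Lemma 3. Put
$$\Pi=\prod_{i\le\ell}(1-\epsilon(D_i)),\qquad U=\sum_{i\le\ell}(\epsilon(D_i)-\epsilon_i)_+.$$
By (4), $\mathbb EU\le C\eta^{3/4}$. By the chain rule, the posterior probability, given $D$, of the true value of $(\xi_1,\dots,\xi_\ell)$ is at most $\prod_{i\le\ell}(1-\epsilon_i)\le\Pi+U$.

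If $\hat\xi=\xi$ and $U\le\sqrt\eta$, the procedure has therefore guessed correctly a value of $(\xi_1,\dots,\xi_\ell)$ whose posterior probability is at most $\Pi+\sqrt\eta$. Both the guess and $\Pi$ are functions of $D$, so
$$\mathbb P(\hat\xi=\xi)\le\mathbb P(U>\sqrt\eta)+\mathbb E\Pi+\sqrt\eta=e^{-R}+O(\eta^{1/4}).\qquad\square$$

## Proof of Theorem 2

A *Bernoulli sum* is a sum of independent Bernoulli variables. We use two classical facts about such a sum $X$, with mean $\mu$ and variance $V$ (see [19]). Its mass function is log-concave, and
$$\sup_k\left|\sqrt{2\pi V}\,\mathbb P(X=k)-e^{-(k-\mu)^2/(2V)}\right|\le C/\sqrt V.\tag{5}$$
The next lemma collects two further standard estimates.

**Lemma 4.** *(i) Let $Y$ be the number of alters of a given community whose counts lie in a set determined by the labels. Then $\mathrm{Var}(Y\mid Z)\le2\,\mathbb E(Y\mid Z)$.*

*(ii) For a Bernoulli sum with $V$ sufficiently large, uniformly over integers $k$ with $|k-\mu|\le V^{2/3}$,*
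$$\mathbb P(X=k)\asymp V^{-1/2}e^{-(k-\mu)^2/(2V)}.$$

*Proof of Lemma 4.* (i) Expand each indicator in the orthonormal basis of products of standardized ties. The indicator of alter $i$ involves only ties at $i$, and a nonempty set of ties has at most two common endpoints. So the variance of $Y$ is at most twice the sum of the variances of the indicators.

(ii) Let $\psi(\theta)=\log\mathbb Ee^{\theta X}$. Then $|\psi'''|\le\psi''$, so $\psi''(\theta)=Ve^{O(|\theta|)}$. The equation $\psi'(\theta)=k$ thus has a solution with $|\theta|\le2|k-\mu|/V$, and
$$\theta k-\psi(\theta)=\frac{(k-\mu)^2}{2V}+O\left(\frac{|k-\mu|^3}{V^2}\right).$$
Under the exponential tilt by $\theta$, the variable $X$ is a Bernoulli sum with mean $k$ and variance of order $V$. Apply (5) to the tilted law. □

*Proof of Theorem 2.* Condition on labels for which every community size is within $\sqrt N L^{1/4}$ of its mean, an event of probability $1-o(1)$. The counts in community $s$ are then Bernoulli sums with
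$$\text{mean }\mu_s=mp_s+o(\sqrt{NbL}),\qquad\text{variance }V_s=N\sigma_s^2\big(1+O(N^{-1/3})\big)\asymp Nb.$$

Fix $\varepsilon>0$. Since $Nb\ge L^4$, Bernstein's inequality shows that with high probability none of these counts is farther than $\sqrt{V_s}(\sqrt{2L}+\varepsilon)$ from $\mu_s$. On each side of $\mu_s$, Lemma 4(ii) shows that the expected number at distance between $\sqrt{V_s}(\sqrt{2L}-2\varepsilon)$ and $\sqrt{V_s}(\sqrt{2L}-\varepsilon)$ diverges. Such counts exist with high probability by Lemma 4(i). Hence the largest and smallest counts in community $s$ are
$$\mu_s\pm\sigma_s\sqrt N\big(\sqrt{2L}+o_P(1)\big).\tag{6}$$

For fixed parameters, it follows that
$$\sqrt N\,d_n^*=\max_s\left\{\sigma_s\sqrt{2L}+\frac{|\mu_s-mp_s|}{\sqrt N}\right\}+o_P(1).$$
The central limit theorem for the community sizes now gives (b). The common shift dominates the extreme-value fluctuation, as it does for strongly correlated Gaussian maxima [17].

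If $\liminf\rho>1$, keep the alters with $|D_i-mp_r|\le(1+\varepsilon)\sigma_r\sqrt{2NL}$. For small $\varepsilon$, this procedure succeeds with high probability by (6).

Now let $\limsup\rho<1$, and let $s$ attain the minimum defining $\rho$. We adapt to the counts the idea of exchanging two nodes, used for whole graphs in [1]. Consider the interval of length $\sqrt{Nb/L}$ centered at $m(\sigma_sp_r+\sigma_rp_s)/(\sigma_r+\sigma_s)$. By Lemma 4, with high probability it contains at least $N^{1-\rho^2-o(1)}$ counts from each of the communities $r$ and $s$.

Remove the conditioning on the labels. For $i\ne j$, let $\mathcal F$ be generated by the labels, the tie $A_{ij}$, all ties meeting neither $i$ nor $j$, and the sums $A_{iu}+A_{ju}$ for $u\ne i,j$. It determines $D_i+D_j$ and every other count. Let $T$ be the number of $u$ with $A_{iu}+A_{ju}=1$. Given $\mathcal F$, the count $D_i$ is a constant plus a sum of $T$ independent Bernoulli variables, whose parameters are bounded away from 0 and 1.

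Call $(i,j)$ *close* if $\xi_i=1$, $\xi_j=0$, and
$$|D_i-D_j|\le\sqrt{Nb/L},\qquad cNb\le T\le4Nb/c,\qquad|D_i-\mathbb E(D_i\mid\mathcal F)|\le2\sqrt{TL}.$$
By the Chernoff and Hoeffding bounds, the last two conditions hold for all pairs with high probability. The number $Y$ of close pairs therefore tends to infinity in probability.

For a close pair, Lemma 4(ii) shows that exchanging the values of $D_i$ and $D_j$ changes their probability given $\mathcal F$ by at most a constant factor. Let $\tau$ transpose coordinates $i$ and $j$. For any procedure,
$$\begin{aligned}\mathbb P\big(\hat\xi(D)=\xi,\ (i,j)\text{ close}\big)&\le C\,\mathbb P\big(\hat\xi(\tau D)=\xi,\ \xi_i=1,\ \xi_j=0\big)\\&=C\,\mathbb P\big(\hat\xi(D)=\tau\xi,\ \xi_i=0,\ \xi_j=1\big),\end{aligned}$$
where the equality uses exchangeability. In the last event, $i$ is the only false positive and $j$ is the only false negative. These events are disjoint over ordered pairs, so $\mathbb E[Y1\{\hat\xi=\xi\}]\le C$. Thus $P^*\le\mathbb P(Y<M)+C/M$ for every $M$, and $P^*\to0$. □

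## Proof of Theorem 3

For $X\sim\mathrm{Bin}(m,p)$ and $0\le y\le m$, let
$$I(y)=y\log\frac y{mp}+(m-y)\log\frac{m-y}{m-mp},\qquad z(y)=\mathrm{sgn}(y-mp)\sqrt{2I(y)}.$$
Let $\Phi$ be the standard normal distribution function. For integers $0\le t\le m$ and real $x\ge0$,
$$\mathbb P(X\le t)\ge\Phi(z(t)),\qquad\mathbb P(z(X)\le-x)\le e^{-x^2/2}.\tag{7}$$
The first inequality is from [20] and the second is Chernoff's bound. The symmetric statements hold for upper tails.

*Step 1: there is no wide gap among the insiders.* Condition on the labels. With high probability there are $K'\ge1$ insiders. Their counts share the law of a Bernoulli sum $X$ with mean $\mu$. Put $u=\lceil4\sqrt\mu\rceil+1$. For integers $a$, define
$$E_a=[\mu+(2a-1)u,\ \mu+(2a+1)u),\qquad T_a=\mathbb P(X\ge\mu+(2a-1)u).$$
Chebyshev's inequality gives $T_0\ge15/16$ and $T_1\le1/16$. Tails of log-concave laws are log-concave, so $T_{a+1}\le T_a/15$ for $a\ge0$. In particular, $\mathbb P(X\in E_a)\ge T_a/2$ for $a\ge0$.

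Let $M=\lceil L^{1/12}\rceil$ and $a\ge0$. Consider the event that $E_a$ contains no insider's count while some $E_{a'}$ with $a'\ge a+M$ does. By Lemma 4(i) and Markov's inequality, its probability is at most
$$\min\left\{\frac4{K'T_a},\ 15^{-M}K'T_a\right\}.$$
Since $T_a$ decreases geometrically, these bounds sum to $O(15^{-M/2})$. The same argument applies below $\mu$. So, with high probability, consecutive counts of insiders differ by at most $CMu$.

If $\mu\ge100L$, all these counts exceed $\mu/4$ with high probability, and their consecutive square roots differ by at most $CM$. If $\mu<100L$, the square roots differ by at most $\sqrt{CMu}=O(L^{7/24})$. Both bounds are $o(L^{1/3})$.

*Step 2: there is a wide gap below the insiders.* It now suffices to show that every outsider lies below every insider by at least a constant multiple of $\sqrt L$ on the square-root scale. In case (ii) this follows from (6), since all counts are $O(Nb)$ with high probability.

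In case (i), the ratio $f_1/f_0$ is increasing. The own-count rule thus keeps the alters with $D_i>t$, for some integer $-1\le t\le m$. With probability at least $1-R$, every outsider has count at most $t$. If $t=-1$, this means there are no outsiders, and we are done.

Otherwise $K\,\mathbb P(\mathrm{Bin}(m,p_r)\le t)\le N^{-\varepsilon}$. Apply (7) with $p=p_r$. For large $N$, the first inequality gives
$$z(t)\le-\sqrt{2\log K+\varepsilon L}.$$
The second shows that, with probability at least $1-N^{-\varepsilon/4}$, every insider has
$$z(D_i)>-\sqrt{2\log K+\varepsilon L/2}.$$
Since $\log K\le L$, these two bounds differ by at least a constant multiple of $\sqrt L$.

It remains to change scale. On $(0,mp]$ we have $I''(y)\le1/(cy)$, so
$$I'(y)^2=2\int_y^{mp}|I'|\,I''\le\frac{2I(y)}{cy}.$$
Hence $z'(y)\le(cy)^{-1/2}$, and $z$ is a $(2/\sqrt c)$-Lipschitz function of $\sqrt y$ on $[0,mp]$. Applying this between $t$ and $\min\{D_i,mp\}$ gives the required gap. □

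## Proofs of Corollaries 1 and 2

In Corollary 1 and Corollary 2(b), the ratio of $N$ to $n\sum_t\alpha_t\pi_{rt}$ tends to one in probability. It therefore suffices to treat deterministic sequences $N$ for which this ratio tends to one.

*Proof of Corollary 1.* Here $N=n^{1/2+o(1)}$, $Nb\asymp\log n$ and $\kappa=O(b)$, so (C) holds. Also $mp_s\sim a_s\log n$. By Stirling's formula,
$$\mathbb P(\mathrm{Bin}(m,p_s)=k)=n^{-I_{a_s}(k/\log n)+o(1)}$$
uniformly for $k\le A\log n$, for any fixed $A$. For large $A$, the remaining mass is at most $n^{-H-1}$. Summing $O(\log n)$ terms gives $R=n^{1/2-H+o(1)}$. Apply Theorems 1 and 3. □

*Proof of Corollary 2.* Write $p_1$ and $p_0$ for the values of $p_s$ for insiders and outsiders. Direct calculation gives
$$p_0=\frac{2wb+(Q-2)b^2}{w+(Q-1)b}\in[b,2b],\qquad\Delta:=p_1-p_0=\frac{(w-b)^2}{w+(Q-1)b},\qquad\kappa=\frac{w\Delta}b,$$
and $Kw\le Np_1$. Bounding a minimum by a geometric mean gives
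$$R\le N\exp\{-m(\sqrt{p_1}-\sqrt{p_0})^2/2\}.\tag{8}$$

(a) If $m(\sqrt{p_1}-\sqrt{p_0})^2\ge4L$, then $R\le1/N$, and the claim follows from $P^*\ge1-R$. Otherwise put $x=Nb\ge1$. Then
$$Np_1\le C(x+L),\qquad N\Delta\le C(\sqrt{xL}+L),\qquad w\le C(x+L)/K.$$
If $x\ge L$, using $w\le\sqrt w$ gives $\kappa\le C\sqrt{L/K}$. If $x<L$, then $\kappa\le CL^2/K$. In both cases (C) holds, and Theorem 1 applies.

(b) We have $K\sim nw/Q$, $N-K\asymp nb$, $L\asymp\log n$ and $m\Delta\sim n(w-b)^2/Q$. In particular, the assumptions of (a) hold. By passing to subsequences, assume that $\lambda$ has a limit in $[0,\infty]$.

If the limit is infinite, then $(m\Delta)^2\gg nb^2L\gg L^2$. Also $mp_1\le C(nb^2+m\Delta)$. Therefore
$$m(\sqrt{p_1}-\sqrt{p_0})^2\ge\frac{(m\Delta)^2}{4mp_1}\gg L,$$
and (8) and Theorem 3 give success.

If the limit is finite, then $(w-b)^2=o(Qb^2)$, so $p_0\sim p_1\sim b$. Both binomial variances are asymptotic to $V=nb^2(1-b)\gg L$, and
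$$\frac{m\Delta}{\sqrt V}=(1+o(1))\sqrt\lambda\left(\sqrt{2\log K}+\sqrt{2\log(N-K)}\right).$$
For either binomial, $z(y)=(1+o(1))(y-mp)/\sqrt V$ whenever $|y-mp|=O(\sqrt{VL})$.

If the limit exceeds one, choose an integer cutoff between the means whose standardized distances from $mp_1$ and $mp_0$ exceed $\sqrt{2\log K}$ and $\sqrt{2\log(N-K)}$ by a constant multiple of $\sqrt L$. The own-count rule has no more expected errors than this cutoff. By (7), $R\le N^{-\varepsilon}$ for some $\varepsilon>0$, and Theorem 3 applies.

If the limit is below one, let $t$ be the integer nearest to the point whose distances from $mp_1$ and $mp_0$ are in the ratio $\sqrt{\log K}:\sqrt{\log(N-K)}$, between the two means. By (7),
$$K\,\mathbb P(\mathrm{Bin}(m,p_1)\le t)\to\infty,\qquad(N-K)\,\mathbb P(\mathrm{Bin}(m,p_0)\ge t)\to\infty.$$
The own-count rule is a cutoff rule, so $R$ is at least the smaller of these two quantities. Hence $R\to\infty$, and (a) gives $P^*\to0$. □
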